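# A Short Proof of the Error Bound for Sparse Nonnegative Tensor Factorization and Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Ng proved an oracle inequality for the $\ell_0$-penalized maximum likelihood estimator of a nonnegative third-order tensor that is observed at random locations under general noise. Their proof rests on a lemma from matrix completion, which first shows that the sampling set is typical and then analyzes the estimator conditionally on that set. We give a self-contained proof that needs neither stage. It averages one power of the likelihood ratio over the sampling set and the noise together, and uses only independence, Jensen's inequality, and $1+x\le e^x$. The resulting bound is also stronger. Under the original hypotheses, the leading constant drops from $3$ to $11/8$ and the remainder term disappears. A bound also holds for smaller regularization parameters, which can be chosen independently of the noise.

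## I. Introduction

Videos and multispectral images are naturally stored as nonnegative third-order tensors, and their entries are often noisy or missing. Recovery then depends on structure. One useful assumption is that the tensor is the tensor-tensor product [2] of a nonnegative dictionary and a sparse nonnegative coefficient tensor. For this model, Zhang and Ng [1] studied maximum likelihood estimation with an $\ell_0$ penalty. Their main theorem [1, Theorem IV.1] is an oracle inequality for general noise, from which they derived error bounds for Gaussian, Laplace, and Poisson observations.

Their method comes from Soni et al. [3], who treated matrices with a sparse factor. Jain et al. [4] extended it to the CANDECOMP/PARAFAC (CP) decomposition, and a Tucker version appears in [5]. Recently, Chen et al. [6] used the same method for group-sparse CP models. The central result is [3, Lemma 8], whose tensor form is quoted without proof in [1] and proved in [4]. The argument has three stages:

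- Two applications of the Craig–Bernstein inequality, with union bounds, compare the sampled divergences with the full ones for all candidates.
- The risk is bounded conditionally on a sampling set for which these comparisons hold.
- The remaining sampling sets are handled separately.

To apply the lemma, one then constructs a binary code for the candidates and invokes the Kraft–McMillan inequality.

Another line of work bounds the risk of penalized likelihood estimators in Rényi divergence. It goes back to Barron and Cover [7] and Li [8], and it already supplies the conditional stage above. T. Zhang [9, Corollary 3.1 and Theorem 4.1] allowed a general power of the likelihood ratio, matched to the weight of the penalty. Kawakita and Takeuchi [10, Theorem 2] state the bound for random designs. Brinda and Klusowski [11, Corollary II.4] state it with any finite sum in place of the Kraft condition. Alquier and Ridgway [12] applied related bounds for tempered posteriors to Gaussian matrix completion.

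In this paper, we apply that classical argument directly to the pair formed by the sampling set and the observations. We claim no novelty for the argument itself. Our observation is that, under Bernoulli sampling, the moment it requires is already controlled by the loss on the *whole* tensor. The sampled and full divergences therefore never have to be compared. Table 1 contrasts the two proofs.

**Table 1.** The two proofs. Here $m$ is the expected sample size, $\lambda$ is the regularization parameter, $\kappa$ bounds the entrywise divergences, and $\eta$ is the logarithmic factor in (2).

| | Zhang and Ng [1], via [3] | This paper |
|---|---|---|
| Sampling set | concentration, conditioning, exceptional event | averaged with the noise |
| Penalty | binary code, Kraft–McMillan | one product formula |
| Range of $\lambda$ | $\lambda\ge 4(1+2\kappa/3)\eta$ | $\lambda\ge 2\eta$ |
| Leading constant | $3$ | $1+\kappa\eta/\lambda$, at most $11/8$ in the range of [1] |
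| Remainder | $8\kappa\log(m)/m$ | none |

We make three contributions. (1) The main theorem of [1] is proved in three short steps, with no auxiliary lemma. (2) Its constants and its range of $\lambda$ are improved. (3) The proof bypasses a gap in the coding step of [1], described in Remark 4.2.

Section II fixes notation and Section III recalls the model. Section IV states the upper bounds, and Section V concludes. The proof of the main theorem is in Appendix A. Appendix B treats the three special noise models.

## II. Preliminaries

Let $n_1,n_2,n_3\ge2$, and put $N=n_1n_2n_3$ and $n=\max\{n_1,n_2\}$. An index $(i,j,k)$ of an $n_1\times n_2\times n_3$ tensor is abbreviated to $\omega$. We write $\|\mathcal X\|_0$ for the number of nonzero entries of $\mathcal X$ and $\|\mathcal X\|_F$ for its Frobenius norm. Logarithms are natural unless a base is shown.

For densities $p,q$ with respect to a common measure, the Kullback–Leibler (KL) divergence and the Hellinger affinity are
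$$
D(p\|q)=\mathbb E_p\log\frac pq,\qquad H(p,q)=\mathbb E_p\sqrt{\frac qp}=H(q,p).
$$
Given a family of densities $p_x$ with a scalar parameter $x$, we set
$$
D(p_{\mathcal X}\|p_{\mathcal X'})=\sum_\omega D(p_{\mathcal X_\omega}\|p_{\mathcal X'_\omega}),\qquad
H(p_{\mathcal X},p_{\mathcal X'})=\prod_\omega H(p_{\mathcal X_\omega},p_{\mathcal X'_\omega}).
$$

**Definition 2.1** ([2]). The tensor-tensor product of $\mathcal A\in\mathbb R^{n_1\times r\times n_3}$ and $\mathcal B\in\mathbb R^{r\times n_2\times n_3}$ has entries
$$
(\mathcal A\diamond\mathcal B)_{ijk}=\sum_{a=1}^{r}\sum_{l=1}^{n_3}\mathcal A_{i,a,k-l+1}\,\mathcal B_{a,j,l},
$$
where the third index is read modulo $n_3$.

## III. Sparse Nonnegative Tensor Factorization and Completion

The setting is that of [1]. The unknown tensor is $\mathcal X^*=\mathcal A^*\diamond\mathcal B^*$, with inner dimension $r\le\min\{n_1,n_2\}$. The entries of $\mathcal A^*$, $\mathcal B^*$, and $\mathcal X^*$ lie in $[0,1]$, $[0,b]$, and $[0,c/2]$, respectively.

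Each index belongs to the sampling set $\Omega$ independently with probability $\gamma=m/N$. Given $\Omega$, the observations have density $p_{\mathcal X^*_\Omega}$, where
$$
p_{\mathcal X_\Omega}(\mathcal Y_\Omega)=\prod_{\omega\in\Omega}p_{\mathcal X_\omega}(\mathcal Y_\omega). \tag{1}
$$
The symbol $\mathbb E$ denotes expectation over both $\Omega$ and the observations.

Fix $\beta\ge3$ and let
$$
\vartheta=2^{\lceil\beta\log_2 n\rceil},\qquad \eta=(\beta+2)\log n. \tag{2}
$$
Let $\mathfrak L$ consist of the $n_1\times r\times n_3$ tensors whose entries take one of $\vartheta$ equally spaced levels in $[0,1]$. Let $\mathfrak D$ consist of the $r\times n_2\times n_3$ tensors whose entries are zero or take one of $\vartheta$ equally spaced levels in $[0,b]$. The candidate set is
$$
\Gamma=\{\mathcal X=\mathcal A\diamond\mathcal B:\ \mathcal A\in\mathfrak L,\ \mathcal B\in\mathfrak D,\ 0\le\mathcal X_\omega\le c\ \text{ for all }\omega\}.
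$$
Each candidate carries its factorization, so sums and minima over $\Gamma$ run over pairs $(\mathcal A,\mathcal B)$. The estimator is any measurable choice
$$
\widetilde{\mathcal X}^\lambda\in\operatorname*{arg\,min}_{\mathcal X=\mathcal A\diamond\mathcal B\in\Gamma}\big\{-\log p_{\mathcal X_\Omega}(\mathcal Y_\Omega)+\lambda\|\mathcal B\|_0\big\}. \tag{3}
$$

## IV. Upper Bounds

### A. General Noise

**Theorem 4.1.** *Let $0<m\le N$, and suppose that $D(p_{\mathcal X^*_\omega}\|p_{\mathcal X_\omega})\le\kappa<\infty$ for all $\mathcal X\in\Gamma$ and all $\omega$. For every $\lambda\ge2\eta$, the estimator (3) satisfies*
$$
\frac{\mathbb E[-2\log H(p_{\widetilde{\mathcal X}^\lambda},p_{\mathcal X^*})]}{N}
\le\Big(1+\frac{\kappa\eta}{\lambda}\Big)\min_{\mathcal X=\mathcal A\diamond\mathcal B\in\Gamma}
\left\{\frac{D(p_{\mathcal X^*}\|p_{\mathcal X})}{N}+\lambda\,\frac{rn_1n_3+\|\mathcal B\|_0}{m}\right\}. \tag{4}
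$$
*The same holds if $\Gamma$ is replaced throughout by a fixed nonempty subset.*

Appendix A contains the proof. The main theorem of [1] follows at once.

**Corollary 4.1** ([1, Theorem IV.1]). *Let $\kappa$ be as above, $4\le m\le N$, and $\lambda\ge4(\beta+2)(1+\frac{2\kappa}{3})\log n$. Then*
$$
\begin{aligned}
\frac{\mathbb E[-2\log H(p_{\widetilde{\mathcal X}^\lambda},p_{\mathcal X^*})]}{N}
\le{}&3\min_{\mathcal X=\mathcal A\diamond\mathcal B\in\Gamma}
\left\{\frac{D(p_{\mathcal X^*}\|p_{\mathcal X})}{N}+\Big(\lambda+\frac{8\kappa(\beta+2)\log n}{3}\Big)\frac{rn_1n_3+\|\mathcal B\|_0}{m}\right\}\\
&+\frac{8\kappa\log m}{m}.
\end{aligned}
$$

Indeed, the hypothesis on $\lambda$ gives $\lambda\ge2\eta$ and $\kappa\eta/\lambda\le3/8$. The leading factor in (4) is thus at most $11/8$, and the additional terms in the corollary are nonnegative.

**Remark 4.1.** The proof uses the power $t=\eta/\lambda$ of the likelihood ratio, chosen as in [9], and loses a factor $1+t\kappa$. The customary square root would lose $1+\kappa/2$, which exceeds $3$ when $\kappa>4$. The smaller power is what yields Corollary 4.1 for every $\kappa$.

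**Remark 4.2.** In [1, Appendix A], the position of a nonzero entry of $\mathcal B$ is encoded with $\lceil\log_2(rn_2)\rceil$ bits. This gives fewer than $2rn_2$ words for $rn_2n_3$ positions, so the code as described does not determine $\mathcal B$. Longer words would introduce an additional $\log n_3$. Step 2 of our proof shows that the stated theorem is nevertheless correct: summing over all $\mathcal B$ costs only a factor $e^{rn_3}$, which is absorbed by the term for $\mathcal A$.

### B. Gaussian, Laplace, and Poisson Observations

The passage to squared error follows [1] and [3], and is not needed for the results above. We attach two constants $u,v$ to each noise model.

| Observations | $u$ | $v$ |
|---|---|---|
| Additive Gaussian noise of variance $\sigma^2$ | $1/(2\sigma^2)$ | $4\sigma^2$ |
| Additive Laplace noise of scale $\tau$ | $1/(2\tau^2)$ | $(2\tau+c)^2$ |
| Poisson, with all $\mathcal X^*_\omega\ge\zeta>0$ | $1/\zeta$ | $4c$ |

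In the Poisson case, $\Gamma$ is restricted to tensors with all entries at least $\zeta$. In this subsection the levels include the endpoints of their intervals.

**Proposition 4.1.** *Let $\beta=\max\{3,\,1+\log(3rn_3^{3/2}b/c)/\log n\}$, $0<m\le N$, and $\lambda\ge2\eta$. In each of the three models,*
$$
\frac{\mathbb E\|\widetilde{\mathcal X}^\lambda-\mathcal X^*\|_F^2}{N}
\le v\Big(1+\frac{uc^2\eta}{\lambda}\Big)\frac{uc^2+\lambda(rn_1n_3+\|\mathcal B^*\|_0)}{m}.
$$

Appendix B contains the proof. The choice $\lambda=(2+uc^2)\eta$ gives the rate $(rn_1n_3+\|\mathcal B^*\|_0)\eta/m$ of [1, Propositions IV.1–IV.3].

## V. Concluding Remarks

The oracle inequality of Zhang and Ng follows from one moment bound for the likelihood ratio, once the sampling set is treated as part of the data. The factorization enters the proof only through the weighted count (7). For the matrix, CP, and Tucker models of [3]–[6], that count is the only step that would have to be redone. As in [1], our bounds concern a global minimizer over a discrete set. We have not revisited the minimax lower bounds or the algorithm of that paper.

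## Appendix A. Proof of Theorem 4.1

Put $t=\eta/\lambda\in(0,\frac12]$ and $K=1+t\kappa$. We may draw independent observations $\mathcal Y_\omega\sim p_{\mathcal X^*_\omega}$ at all indices, independently of $\Omega$, and reveal only those in $\Omega$. For a candidate $\mathcal X$, define
$$
R_\omega=\frac{p_{\mathcal X_\omega}(\mathcal Y_\omega)}{p_{\mathcal X^*_\omega}(\mathcal Y_\omega)},\qquad
L(\mathcal X)=\prod_{\omega\in\Omega}R_\omega,\qquad
d_\omega=-2\log\mathbb E\sqrt{R_\omega},\qquad
d(\mathcal X)=\sum_\omega d_\omega .
$$
Thus $d(\mathcal X)=-2\log H(p_{\mathcal X},p_{\mathcal X^*})$ is the loss. Since $\mathbb E R_\omega\le1$ and $-\mathbb E\log R_\omega\le\kappa$, each $\log R_\omega$ is integrable, and Jensen's inequality gives $0\le d_\omega\le\kappa$.

**Step 1: one candidate.** The function $x\mapsto x^{2t}$ is concave, so
$$
\mathbb E R_\omega^t\le\big(\mathbb E\sqrt{R_\omega}\big)^{2t}=e^{-td_\omega}\le\frac1{1+td_\omega}=1-\frac{td_\omega}{1+td_\omega}\le1-\frac{td_\omega}{K}. \tag{5}
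$$
Each index contributes $R_\omega^t$ to $L(\mathcal X)^t$ with probability $\gamma$, and contributes $1$ otherwise. By independence and (5),
$$
\mathbb E L(\mathcal X)^t=\prod_\omega\big(1-\gamma+\gamma\,\mathbb E R_\omega^t\big)
\le\prod_\omega\Big(1-\frac{\gamma td_\omega}{K}\Big)\le e^{-\gamma t\,d(\mathcal X)/K}. \tag{6}
$$

**Step 2: the sum over candidates.** By (2), $\vartheta\le2n^\beta\le n^{\beta+1}$, so $n\vartheta\le e^\eta$. Each entry of $\mathcal A$ has $\vartheta$ possible values, and each entry of $\mathcal B$ has at most $\vartheta$ nonzero values. Summing entry by entry and using $(1+1/n)^{n_2}\le e\le n^{n_1}$, we get
$$
\sum_{\mathcal A\diamond\mathcal B\in\Gamma}e^{-\eta\|\mathcal B\|_0}
\le\vartheta^{rn_1n_3}\big(1+\vartheta e^{-\eta}\big)^{rn_2n_3}
\le(n\vartheta)^{rn_1n_3}\le e^{\eta rn_1n_3}. \tag{7}
$$
By (6) and (7), the random variable
$$
S=\sum_{\mathcal X=\mathcal A\diamond\mathcal B\in\Gamma}e^{\gamma t\,d(\mathcal X)/K}\,L(\mathcal X)^t\,e^{-\eta\|\mathcal B\|_0}
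$$
satisfies $\mathbb ES\le e^{\eta rn_1n_3}$.

**Step 3: the estimator.** Since $t\lambda=\eta$, the estimator (3) maximizes $L(\mathcal X)^te^{-\eta\|\mathcal B\|_0}$ over $\Gamma$. Keeping only its term in $S$ gives, for every fixed $\mathcal X=\mathcal A\diamond\mathcal B\in\Gamma$,
$$
e^{\gamma t\,d(\widetilde{\mathcal X}^\lambda)/K}\,L(\mathcal X)^t\,e^{-\eta\|\mathcal B\|_0}\le S .
$$
Take logarithms and then expectations. As $\mathbb E\log L(\mathcal X)=-\gamma D(p_{\mathcal X^*}\|p_{\mathcal X})$, Jensen's inequality yields
$$
\frac{\gamma t}{K}\,\mathbb E\,d(\widetilde{\mathcal X}^\lambda)-\gamma t\,D(p_{\mathcal X^*}\|p_{\mathcal X})-\eta\|\mathcal B\|_0
\le\mathbb E\log S\le\log\mathbb ES\le\eta\,rn_1n_3 .
$$
Multiply by $K/(tm)$, use $\gamma/m=1/N$ and $\eta/t=\lambda$, and minimize over $\mathcal X$. This proves (4). Every step remains valid for a nonempty subset of $\Gamma$. $\blacksquare$

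## Appendix B. Proof of Proposition 4.1

Let $x,x'\in[0,c]$, with $x,x'\ge\zeta$ in the Poisson case, and put $\delta=|x-x'|$. Direct integration or summation gives the following standard formulas.

| Model | $D(p_x\Vert p_{x'})$ | $-2\log H(p_x,p_{x'})$ |
|---|---|---|
| Gaussian | $\delta^2/(2\sigma^2)$ | $\delta^2/(4\sigma^2)$ |
| Laplace | $\delta/\tau-1+e^{-\delta/\tau}$ | $\delta/\tau-2\log(1+\delta/(2\tau))$ |
| Poisson | $x\log(x/x')-x+x'$ | $(\sqrt x-\sqrt{x'})^2$ |

In each case,
$$
D(p_x\|p_{x'})\le u\delta^2,\qquad -2\log H(p_x,p_{x'})\ge\delta^2/v. \tag{8}
$$
For Gaussian noise, these are equalities. For Laplace noise, both expressions vanish at $\delta=0$ together with their first derivatives. Their second derivatives on $[0,c]$ are at most $1/\tau^2$ and at least $2/(2\tau+c)^2$, respectively. For Poisson observations, use $\log z\le z-1$ and $(\sqrt x+\sqrt{x'})^2\le4c$. In particular, we may take $\kappa=uc^2$.

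Round each entry of $\mathcal A^*$ and $\mathcal B^*$ upward to a level, obtaining $\mathcal A$ and $\mathcal B$, and let $\mathcal X=\mathcal A\diamond\mathcal B$. Then $\|\mathcal B\|_0=\|\mathcal B^*\|_0$ and
$$
\mathcal X-\mathcal X^*=(\mathcal A-\mathcal A^*)\diamond\mathcal B+\mathcal A^*\diamond(\mathcal B-\mathcal B^*).
$$
Each entry of a product is a sum of $rn_3$ terms, and $\vartheta\ge n^\beta\ge\max\{8,\,3nrn_3^{3/2}b/c\}$. Hence
$$
0\le\mathcal X_\omega-\mathcal X^*_\omega\le\frac{2rn_3b}{\vartheta-1}\le\frac{3rn_3b}{\vartheta}\le\frac{c}{n\sqrt{n_3}}\le\frac c2 .
$$
So $\mathcal X$ is a candidate in all three models, and $\|\mathcal X-\mathcal X^*\|_F^2\le c^2$. By (8), $D(p_{\mathcal X^*}\|p_{\mathcal X})\le uc^2$. Insert this candidate on the right of (4), and apply the second inequality of (8) on the left. $\blacksquare$
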